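# Covariate-Powered Empirical Bayes Reduces to Black-Box Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of many effects, each measured once with noise and accompanied by covariates. If the effects were observed on a training set, any regression method could learn how to combine measurement and covariates. We show that the same methods can be used when no effect is ever observed. Our reduction builds synthetic regression problems from the noisy data. It turns any learner with an excess-risk guarantee over a class of functions into an empirical Bayes procedure with the corresponding guarantee. We assume nothing about the prior, its dependence on the covariates, the smoothness or convexity of the class, or how the learner works. For Gaussian noise, the learner is called $O(\log n)$ times on labels of size $\sqrt{\log n}\,\log\log n$. This size is optimal, whereas any reduction to a single regression, such as data fission, needs polynomially large labels. A sequential version holds for every fixed or adaptively chosen sequence of effects, and the reduction extends to Poisson counts and Laplace noise.

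## 1 Introduction

An economist studying thousands of neighborhoods, a firm reading out thousands of experiments, and a statistical agency post-processing thousands of privatized counts share one problem. Each unit has an effect $\mu_i$, a single noisy measurement $Z_i$, and covariates $X_i$. The other units should tell us how best to combine $Z_i$ with $X_i$ [Robbins, 1956].

Consider the firm. For some kinds of intervention nearly all effects are zero, and small measurements should be discarded. For other kinds the effects are heavy-tailed, and large measurements should be left alone. The covariates thus govern the whole shape of the distribution of effects. We therefore start from $n$ independent draws from the model

$$(X_i,\mu_i)\sim\mathbb P,\qquad Z_i\mid X_i,\mu_i\sim\mathcal N\big(\mu_i,\sigma^2(X_i)\big),\tag{1}$$

where $\mathbb P$ is arbitrary and the noise level $0<\sigma(x)\le\sigma$ is known. We write a denoiser as $z+h(x,z)$ and call $h$ its correction. With $\xi=\mu-Z$, its risk and regret on a fresh unit are

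$$R(h)=\mathbb E\big[(h(X,Z)-\xi)^2\big],\qquad L(h)=R(h)-R(h^*),\qquad h^*(x,z)=\mathbb E[\xi\mid X=x,Z=z].\tag{2}$$

If the $\mu_i$ were observed, we would regress $\xi_i$ on $(X_i,Z_i)$ with any method we liked. Ignatiadis and Wager [2019] showed that this freedom survives without the $\mu_i$ when $\mu_i\mid X_i\sim\mathcal N(m(X_i),A)$. In that model any black-box estimate of $m$ yields a denoiser whose regret is governed by its regression error. Their denoiser is linear in $z$, however, so it cannot in general approach $h^*$ under (1). They left covariate-dependent prior variances, heavy tails and atoms at zero for future work.

The main contribution of this paper is a black-box reduction that holds throughout model (1). First, we show that the Bayes rule is, up to negligible error, a ratio of two regression functions with bounded synthetic labels. We also show that one regression cannot achieve this. Second, we give a boosting procedure that takes any learner for any class $\mathcal H$ of bounded corrections and returns $\hat h$ with

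$$\mathbb E[R(\hat h)]-\inf_{h\in\mathcal H}R(h)\;\lesssim\;\left(\begin{array}{c}\text{the learner's excess risk given } n\\ \text{labels of size } C\sigma\sqrt{\ell(n)}\end{array}\right)+\frac{\sigma^2\ell(n)}{n},\tag{3}$$

where $\ell(s):=\log s\,(\log\log s)^2$. Theorem 5 is the precise statement. The procedure never inspects $\mathcal H$ or the learner, so computational guarantees transfer along with statistical ones. Finally, we drop the sampling model for $(X_i,\mu_i)$ altogether and treat other known likelihoods.

Our approach builds on earlier attempts to cast empirical Bayes as regression. With replicated measurements, one replicate can serve as a label for the others [Ignatiadis et al., 2023]. The closest work to ours is that of Ignatiadis and Sun [2024], who manufacture replicates by data fission [Leiner et al., 2025; see also Oliveira et al., 2024] and then call a black box. Their method trades bias against label variance. Proposition 1 shows that this trade-off is polynomial for every method of that form.

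Other approaches commit to a particular estimator. Jiang and Zhang [2009] analyze nonparametric maximum likelihood without covariates, and Chen [2026] lets covariates shift and scale the prior. Barbehenn and Zhao [2023] and Ghosh et al. [2025] minimize Stein's unbiased risk estimate over differentiable denoisers. The latter obtain fast rates for nonparametric priors without covariates, and for Gaussian working priors with covariates. Jana et al. [2023] study empirical risk minimization for Poisson counts. For threshold selection rules, Chen et al. [2025] use the sinc kernel to obtain an almost unbiased Stein identity, which is the precedent for condition (a) in Definition 2. To our knowledge, no earlier result transfers the guarantee of an arbitrary learner under an arbitrary prior.

Throughout, functions are measurable, $c$ and $C$ are positive absolute constants that may change between occurrences, $\phi$ is the standard normal density, and $[v]_b$ is $v$ truncated to $[-b,b]$.

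## 2 Synthetic labels for empirical Bayes estimation with covariates

The most direct plan is to turn each $Z_i$ into an input $\tilde Z_i$ and a label $Y_i$, and to use the fitted regression function as the denoiser. For $\sigma=1$, data fission takes $\tilde Z=Z+\tau W$ and $Y=Z-W/\tau$ with $W\sim\mathcal N(0,1)$. The regression function approaches the Bayes rule as $\tau\to0$, but the label variance grows like $\tau^{-2}$.

**Lower bound.** No choice of $(\tilde Z,Y)$ avoids this problem, even without covariates and for priors on three points.

**Proposition 1.** *Let $Z\sim\mathcal N(\mu,1)$, and let $(\tilde Z,Y)$ be any randomized function of $Z$. Assume that, when $\mu=0$, $\tilde Z$ has a positive Lebesgue density and $\operatorname{Var}[Y\mid\tilde Z]\le b^2$. Suppose that for every prior on $\{0,1,2\}$, $Y$ is integrable and the denoiser $z\mapsto\mathbb E[Y\mid\tilde Z=z]$ has regret at most $\varepsilon\le c$. Then $b^2\ge c\,\varepsilon^{-1/2}$.*

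Balancing this bound against the usual error $b^2D/n$ of a $D$-dimensional regression gives $(D/n)^{2/3}$ rather than $D/n$.

**Labelers.** We therefore ask for less. The synthetic input need not be distributed like $Z$, provided that it rarely falls where $Z$ does not. The following definition applies to any known likelihood for $Z$ given $(x,\mu)$.

**Definition 2.** Let $0<\delta\le1$. A *$(\Lambda,\delta)$-labeler* is a randomized map $(x,z)\mapsto(Z',S)$, with $S\in\{-1,0,1\}$ and $Z'=z$ whenever $S=0$, that has the following properties. For every $(x,\mu)$, with $Z$ drawn from the likelihood, and every $h:\mathbb R\to[-1,1]$,

- (a) $\big|\Lambda\,\mathbb E[S\,h(Z')]-\mathbb E[\xi\,h(Z)]\big|\le\delta\Lambda$;
- (b) $\mathbb E[|S|\,h(Z')^2]\le\mathbb E[h(Z)^2]+\delta$;
- (c) $\mathbb E[(|\xi|-\Lambda)_+^2]\le\delta\Lambda^2$.

Condition (a) lets the observable $\Lambda S$ stand in for $\xi$. Condition (b) constrains where the synthetic inputs fall, and (c) permits truncation at $\Lambda$.

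For Gaussian noise, Stein's identity suggests obtaining (a) from a randomized numerical derivative. The difficulty is (b). At distance $\Omega$ from its mean, the normal density can change by a factor of about $e^{\Omega|u|}$ under a shift $u$. Our kernel must therefore be both very accurate and very localized. Set

$$\Omega=\sqrt{2\log(2/\delta)},\qquad N=\lceil\Omega^2\rceil,\qquad y_k=\frac{(k-\frac12)\pi}{\Omega},\qquad \Pi(u)=\prod_{k=1}^N\Big(1+\frac{u^2}{y_k^2}\Big),\tag{4}$$

$$\theta(u)=\Omega u+2\sum_{k=1}^N\arctan\frac{u}{y_k},\qquad\lambda=\theta'(0),\qquad\kappa(u)=\frac{\sin^3\theta(u)}{4\lambda\,u^2\,\Pi(u)},\quad\kappa(0)=0.\tag{5}$$

Since $|\theta(u)|\le\lambda|u|$, the function $|\kappa|\Pi$ is bounded by the probability density $\min(\lambda^2,u^{-2})/(4\lambda)$. Draw $U$ from the sub-probability density $(\sigma(x)/\sigma)|\kappa|$, and set $U=0$ with the remaining probability. This takes one accept/reject step. Then output

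$$Z'=z+\sigma(x)\,U,\qquad S=-\operatorname{sign}\kappa(U).\tag{6}$$

**Theorem 3.** *For $\delta\le1/16$, the map (6) is a $(\Lambda,\delta)$-labeler for model (1), with $\Lambda=8\sigma\lambda/\pi$ and $\Lambda^2\le C\sigma^2\ell(1/\delta)$.*

The kernel is modeled on the differentiation formula of Riesz [1914] and on Bernstein inequalities with majorants [Levin, 1964]. The extra logarithm is familiar from the weight $e^{-|x|}$ [Nevai and Totik, 1986]. It also appears in the regret bound of Chen and Wu [2026] for sub-Gaussian priors.

**Upper bound.** Given a labeler, toss a fair coin $B\in\{0,1\}$ for each unit and set

$$(\tilde Z,\tilde S)=(Z,0)\ \text{ if }B=1,\qquad(\tilde Z,\tilde S)=(Z',S)\ \text{ if }B=0.\tag{7}$$

Let $P$ and $Q$ be the laws of $(X,Z)$ and $(X,\tilde Z)$, and write $\|\cdot\|_P,\|\cdot\|_Q$ for their $L^2$ norms. Define

$$r_0=\mathbb E[B\mid X,\tilde Z],\qquad r_1=\mathbb E[\tilde S\mid X,\tilde Z].$$

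Both can be fit by any regression method. The first is the usual classification device for estimating a density ratio [Gutmann and Hyvärinen, 2010].

**Theorem 4.** *For any $(\Lambda,\delta)$-labeler, any $\mathbb P$, and any functions $\hat r_0,\hat r_1$, the correction $\hat h=\Lambda\,\big[\hat r_1/\max(\hat r_0,\tfrac14)\big]_1$ satisfies*

$$L(\hat h)\le256\,\Lambda^2\Big(\|\hat r_0-r_0\|_Q^2+\|\hat r_1-r_1\|_Q^2+\delta\Big).$$

This is a version of Tweedie's formula [Efron, 2011] in which numerator and denominator are both regression functions. By (b), the denominator is below $1/4$ only with probability $O(\delta)$. With $\delta=1/n$, two regressions thus replace the polynomial cost of Proposition 1 by a logarithmic one.

## 3 Agnostic estimation via split-sample boosting

Theorem 4 is useful when the learner can estimate $r_0$ and $r_1$. With rich covariates this may be out of reach, and we would instead like to compete with the best member of a chosen class.

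Fix a labeler and a class $\mathcal H$ of corrections bounded by $4\Lambda$. Boundedness costs little, since by (c) truncating any correction at $\Lambda$ raises its risk by at most $\delta\Lambda^2$. We say that a learner has *excess risk* $\varepsilon_m\ge0$ if, given $m$ independent examples from any law of $(X,\tilde Z,Y)$ with $|Y|\le4\Lambda$, it returns $\hat h$ with

$$\mathbb E\big[(\hat h(X,\tilde Z)-Y)^2\big]\le\inf_{h\in\mathcal H}\mathbb E\big[(h(X,\tilde Z)-Y)^2\big]+\varepsilon_m$$

on a fresh example. The output need not lie in $\mathcal H$. We use this property only for laws whose input marginal is $Q$.

Given a current correction $g$ with $|g|\le\Lambda$, we attach to the input $(X,\tilde Z)$ in (7) the label

$$Y^g=g(X,\tilde Z)+3\big(\Lambda\tilde S-B\,g(X,\tilde Z)\big),\tag{8}$$

which satisfies $|Y^g|\le4\Lambda$. For $n\ge5$, our algorithm is as follows.

1. Let $K$ be the largest integer with $\frac n5(\frac45)^{K-1}\ge1$. Form disjoint folds $I_1,\dots,I_K$ of sizes $n_k=\lfloor\frac n5(\frac45)^{K-k}\rfloor$, and set $g_0=0$.
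2. For $k=1,\dots,K$, run the learner on $(X_i,\tilde Z_i,Y_i^{g_{k-1}})_{i\in I_k}$. Let $\hat h_k$ be its output truncated at $4\Lambda$, and set $g_k=\big[\frac23g_{k-1}+\frac13\hat h_k\big]_\Lambda$.
3. Return the denoiser $z+g_K(x,z)$.

The following is our main result.

**Theorem 5.** *For any $(\Lambda,\delta)$-labeler, any $\mathbb P$, any class $\mathcal H$ as above, and any learner with excess risk $\varepsilon_m$,*

$$\mathbb E[R(g_K)]\le\inf_{h\in\mathcal H}R(h)+14\,\bar\varepsilon_n+\Big(32\,\delta+\frac{20}{n}\Big)\Lambda^2,\qquad\bar\varepsilon_n:=\max_{m\le n}\frac mn\,\varepsilon_m .$$

Here $\bar\varepsilon_n=\varepsilon_n$ whenever $m\varepsilon_m$ is nondecreasing, as it is for all rates of the form $m^{-\alpha}$ with $\alpha\le1$. Theorem 3 with $\delta=1/n$ then gives (3). The algorithm makes $O(\log n)$ calls and uses at most $n$ examples in total. To estimate the effects in the sample itself, one can train on each half of the data and predict on the other.

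The constant in front of $\inf_{\mathcal H}R$ is one, although the learner is trained on the wrong input distribution. The reason is that, up to $O(\delta\Lambda^2)$, the synthetic loss has the same gradient at $g$ as the true risk, and between one third and all of its curvature. It therefore lies below the true risk, so it never undervalues a good competitor. After damping by one third, any progress on it is also progress on the true risk. This comparison is familiar from Newton's method with stable Hessians [Karimireddy et al., 2018], and the additive updates follow Friedman [2001].

**The linear class.** Forster and Warmuth [2002] give a polynomial-time learner whose excess risk over the span of any $D$ features is at most $Cb^2D/m$ when $|Y|\le b$, whatever the input distribution. Theorem 5 then gives excess risk $C\sigma^2\ell(n)D/n$ relative to the members of the span that are bounded by $4\Lambda$. The features may be discontinuous in $z$, as the leaves of a tree are.

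**The Lipschitz class.** Let $\sigma(\cdot)\equiv1$ and $X\in[0,1]^d$. Let $f_x$ be the density of $Z$ given $X=x$, and write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

**Corollary 6.** *Assume that $\mathbb E[e^{\mu^2/\tau^2}]\le2$ and $H(f_x,f_{x'})\le\Gamma\|x-x'\|_2$ for all $x,x'$. With the Forster–Warmuth learner on piecewise polynomial features, the algorithm runs in polynomial time and, for all large $n$,*

$$\mathbb E[L(g_K)]\le C(d,\tau,\Gamma)\,\ell(n)\Big(\frac{\log^2n}{n}\Big)^{2/(2+d)}.$$

The smoothness condition holds if the conditional prior is Lipschitz in $x$ in either Hellinger or 2-Wasserstein distance. It thus covers covariate-dependent variances, skewness and weights at zero. The exponent cannot be improved. Indeed, the lower bound of order $n^{-2/(2+d)}$ in Ignatiadis and Wager [2019, Theorem 4] is proved with Gaussian priors whose means tend uniformly to zero, and for small $A$ these belong to our model.

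**The size of the labels.** The factor $\ell(n)$ cannot be removed from (3) by any method, black-box or not.

**Proposition 7.** *For all large $n$ there are two priors, without covariates, such that every estimator based on $Z_1,\dots,Z_n$ has expected regret at least $c\,\sigma^2\ell(n)/n$ under one of them. Consequently, every $(\Lambda,1/n)$-labeler for Gaussian noise has $\Lambda^2\ge c\,\sigma^2\ell(n)$.*

## 4 Robustness to misspecification

So far the pairs $(X_i,\mu_i)$ have been independent and identically distributed, and our only labeler has been Gaussian. We now relax both restrictions.

**Arbitrary sequences of effects.** Suppose that units arrive in order. The pair $(X_i,\mu_i)$ may be deterministic, or it may depend in any way on what happened before step $i$. Given the past and $(X_i,\mu_i)$, the measurement $Z_i$ follows the known likelihood.

Take a deterministic online learner. At step $i$ it holds a function $h_i$ bounded by $4\Lambda$ and built from the earlier examples. We say that it has *regret* $\rho_n$ if, for all sequences of inputs $u_i$ and labels $|Y_i|\le4\Lambda$,

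$$\sum_{i=1}^n(h_i(u_i)-Y_i)^2\le\inf_{h\in\mathcal H}\sum_{i=1}^n(h(u_i)-Y_i)^2+\rho_n.$$

At step $i$ we set $g_i=[h_i]_\Lambda$ and report $\hat\mu_i=Z_i+g_i(X_i,Z_i)$. We then pass the example $\big((X_i,\tilde Z_i),Y_i^{g_i}\big)$ to the learner.

**Theorem 8.** *For any $(\Lambda,\delta)$-labeler, any such sequence, and any online learner with regret $\rho_n$,*

$$\sum_{i=1}^n\mathbb E\big[(\hat\mu_i-\mu_i)^2\big]\le\inf_{h\in\mathcal H}\sum_{i=1}^n\mathbb E\big[(Z_i+h(X_i,Z_i)-\mu_i)^2\big]+\frac23\rho_n+32\,n\,\delta\Lambda^2.$$

For fixed $\mu_1,\dots,\mu_n$ this is a compound oracle inequality that involves no prior. Since $X_i$ may contain earlier measurements, it also covers nonlinear filtering of time series. Weissman et al. [2007] gave a reduction from filtering to prediction for finite alphabets.

**Non-Gaussian data.** Theorems 4, 5 and 8 use the likelihood only through Definition 2, so each new labeler extends all three.

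**Proposition 9.** *A $(\Lambda,\delta)$-labeler exists in each of the following cases.*

1. *$Z\sim\operatorname{Poisson}(\mu)$ with $\mu\le M$, and $\Lambda=4M+2\log(1/\delta)+4$.*
2. *$Z=\mu+J$, where $J$ is the sum of the points of a Poisson process on $\mathbb R$ with known intensity $\nu$. Here $\Lambda$ is any positive number with $\Lambda\ge\mathbb E[V]$ and $\mathbb E[V^2\mathbf 1\{V>\Lambda\}]\le\delta\Lambda^2$, where $V$ is the sum of the absolute values of the points.*
3. *The noise is the sum of independent Gaussian noise and noise as in case 2, and $\Lambda$ is the sum of the two corresponding sizes.*

Case 2 includes Laplace noise of scale $s$, for which $\nu(du)=e^{-|u|/s}du/|u|$ and $\Lambda=O(s\log(e/\delta))$. Case 3 includes Gaussian noise with compound Poisson outliers.

## 5 Discussion

When the likelihood admits a labeler, empirical Bayes estimation with covariates can be delegated to supervised regression. A guarantee proved for a regression algorithm becomes a guarantee for a denoiser, with no model for the prior and no separate analysis of the estimator.

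The results have limits. We need the noise law to be known, whereas the linear shrinker of Ignatiadis and Wager [2019] retains guarantees when only its variance is known. We do not prove exact domination of $\hat\mu_i=Z_i$. We also report no experiments, and our constants are large: Theorem 3 gives $\Lambda\approx47\sigma$ at $\delta=10^{-4}$. Finding the best labeler for a given $\delta$ is a linear program over signed kernels, and solving it numerically would be a natural step toward practical use.

## References

- A. Barbehenn and S. D. Zhao. A nonparametric regression alternative to empirical Bayes approaches to simultaneous estimation. arXiv:2205.00336, 2023.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- J. Chen. Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444, 2026.
- J. Chen, L. Lei, T. Sudijono, L. Sun, and T. Xie. Compound selection decisions: An almost SURE approach. arXiv:2511.11862, 2025.
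- J. Chen and Y. Wu. Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.
- B. Efron. Tweedie's formula and selection bias. *JASA*, 2011.
- J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, 2002.
- J. H. Friedman. Greedy function approximation: A gradient boosting machine. *Ann. Statist.*, 2001.
- S. Ghosh, N. Ignatiadis, F. Koehler, and A. Lee. Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123, 2025.
- M. Gutmann and A. Hyvärinen. Noise-contrastive estimation. *AISTATS*, 2010.
- N. Ignatiadis, S. Saha, D. L. Sun, and O. Muralidharan. Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *JASA*, 2023.
- N. Ignatiadis and D. L. Sun. Empirical Bayes estimation via data fission. arXiv:2410.12117, 2024.
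- N. Ignatiadis and S. Wager. Covariate-powered empirical Bayes estimation. *NeurIPS*, 2019.
- S. Jana, Y. Polyanskiy, A. Teh, and Y. Wu. Empirical Bayes via ERM and Rademacher complexities: The Poisson model. *COLT*, 2023.
- W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.
- S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: Splitting a single data point. *JASA*, 2025.
- B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1964.
- P. Nevai and V. Totik. Weighted polynomial inequalities. *Constr. Approx.*, 1986.
- N. L. Oliveira, J. Lei, and R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Statist.*, 2024.
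- M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. DMV*, 1914.
- H. Robbins. An empirical Bayes approach to statistics. *Third Berkeley Symposium*, 1956.
- T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav. Universal filtering via prediction. *IEEE Trans. Inform. Theory*, 2007.

## A Proofs for Section 2

### A.1 Proof of Proposition 1

For $j\in\{0,1,2\}$, let $p_j=\phi(\cdot-j)$. Let $q_j$ be the density of $\tilde Z$ and $m_j(z)=\mathbb E_j[Y\mid\tilde Z=z]$ when $\mu=j$. The likelihood ratio of $(Z,\tilde Z,Y)$ under $\mu=j$ against $\mu=0$ is $e^{jZ-j^2/2}$. Hence $q_j/q_0=e^{-j^2/2}\,\mathbb E_0[e^{jZ}\mid\tilde Z]$.

Put $T=e^Z/\mathbb E_0[e^Z\mid\tilde Z]$. Then $m_1-m_0=\operatorname{Cov}_0[Y,T\mid\tilde Z]$ and $\operatorname{Var}_0[T\mid\tilde Z]=e\,q_0q_2/q_1^2-1$. By Cauchy–Schwarz, almost everywhere,

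$$(m_1-m_0)^2\le b^2\big(e\,q_0q_2/q_1^2-1\big).\tag{9}$$

Consider the three point masses and the uniform priors on $\{0,1\}$ and $\{1,2\}$. Their marginal densities are at least $\phi(2)$ on $[0,2]$. So there is a $z\in[0,2]$ at which (9) holds and all five regression functions are within $\eta=C\sqrt\varepsilon$ of the corresponding Bayes rules.

At this $z$, the point masses give $|m_j-j|\le\eta$. For the uniform prior on $\{j,j+1\}$, the regression function is $(q_jm_j+q_{j+1}m_{j+1})/(q_j+q_{j+1})$ and the Bayes rule is $j+p_{j+1}/(p_j+p_{j+1})$. Therefore

$$\Big|\frac{q_{j+1}}{q_j+q_{j+1}}-\frac{p_{j+1}}{p_j+p_{j+1}}\Big|\le2\eta,\qquad j=0,1.$$

The second fraction is bounded away from $0$ and $1$ on $[0,2]$, so $q_{j+1}/q_j=(1+O(\eta))\,p_{j+1}/p_j$ for small $\eta$. Since $e\,p_0p_2/p_1^2=1$, inequality (9) gives $(1-2\eta)^2\le Cb^2\eta$. ∎

### A.2 Proof of Theorem 3

We have $\lambda=\Omega\big(1+\frac4\pi\sum_{k\le N}\frac1{2k-1}\big)$. This gives the bound on $\Lambda$, and also $\Lambda/\sigma\ge\Omega\ge1$.

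Recall the product formula $\cosh(\Omega u)=\prod_{k\ge1}(1+u^2/y_k^2)$. Since $\sum_{k>N}y_k^{-2}\le\Omega^2/(\pi^2N)\le1/2$,

$$e^{-u^2/2}\cosh(\Omega u)\le\Pi(u)\le\cosh(\Omega u),\qquad u\in\mathbb R.\tag{10}$$

Recall also that $\kappa$ is odd and $\int|\kappa|\Pi\le1$. Write $Z=\mu+\sigma(x)W$ with $W\sim\mathcal N(0,1)$, and $\bar h(w)=h(\mu+\sigma(x)w)$.

**Condition (a).** We claim that

$$\frac{8\lambda}{\pi}\int\kappa(u)\,\phi(w+u)\,du=\phi'(w)+\beta(w),\qquad\int|\beta|\le\delta.\tag{11}$$

For complex $u$, define

$$\Theta(u)=e^{i\Omega u}\prod_{k=1}^N\frac{1+iu/y_k}{1-iu/y_k},\qquad F(u)=\frac{3\Theta(u)-\Theta(u)^3}{4\,\Pi(u)}.$$

On the real line $\Theta=e^{i\theta}$, so $\operatorname{Im}F=\sin^3\theta/\Pi$. Next, $\Theta/\Pi=e^{i\Omega u}\prod_k(1-iu/y_k)^{-2}$. When $\operatorname{Im}u\ge0$ we have $|1-iu/y_k|\ge\max(1,|1+iu/y_k|)$. Thus $F=(\Theta/\Pi)(3-\Theta^2)/4$ is holomorphic near the closed upper half-plane, where $|F(u)|\le e^{-\Omega\operatorname{Im}u}$.

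Moreover $F(0)=1/2$ and $F'(0)=0$, so near zero

$$G(u):=\frac{F(u)\,\phi(w+u)}{u^2}=\frac{\phi(w)}{2u^2}+\frac{\phi'(w)}{2u}+O(1).$$

Integrate $G$ along the real line, passing above zero on a semicircle of radius $\eta$. By Cauchy's theorem and the decay of $\phi$, this equals the integral along $\mathbb R+i\Omega$. On the semicircle, $u^{-2}$ integrates to the real number $-2/\eta$, and $u^{-1}$ integrates to $-i\pi$. Taking imaginary parts and letting $\eta\to0$,

$$4\lambda\int\kappa(u)\,\phi(w+u)\,du-\frac\pi2\phi'(w)=\operatorname{Im}\int G(s+i\Omega)\,ds.$$

Now $|G(s+i\Omega)|\le e^{-\Omega^2/2}\phi(w+s)/(s^2+\Omega^2)$. The right side therefore has $L^1(dw)$ norm at most $\pi e^{-\Omega^2/2}/\Omega$. Multiplying by $2/\pi$ proves (11), because $2e^{-\Omega^2/2}=\delta$.

Since $\kappa$ is odd, (6) and (11) give

$$\Lambda\,\mathbb E[S\,h(Z')]=\sigma(x)\int\bar h\,(\phi'+\beta).$$

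As $\sigma(x)\int\bar h\,\phi'=\mathbb E[\xi h(Z)]$, the error in (a) is at most $\sigma\delta\le\delta\Lambda$.

**Condition (b).** We have $\mathbb E[|S|h(Z')^2]\le\int\bar h^2\,(|\kappa|*\phi)$. For $|w|\le\Omega$, the evenness of $|\kappa|$ and (10) give

$$(|\kappa|*\phi)(w)=\phi(w)\int|\kappa(u)|\cosh(wu)\,e^{-u^2/2}\,du\le\phi(w).$$

It remains to bound the mass of $|\kappa|*\phi$ outside $[-\Omega,\Omega]$ by $\delta$. For this it suffices to show that $\Pr(|W+u|>\Omega)\le\delta\,\Pi(u)$ for all $u$. If $|u|\le\Omega$, then

$$\Pr(|W+u|>\Omega)\le e^{-(\Omega-|u|)^2/2}\le2e^{-\Omega^2/2}\cosh(\Omega u)\,e^{-u^2/2}\le\delta\,\Pi(u).$$

If $|u|>\Omega$, then $\delta\,\Pi(u)\ge\delta\,\Pi(\Omega)\ge1$ by (10).

**Condition (c).** We have $\mathbb E[(|\xi|-\Lambda)_+^2]\le\sigma^2\,\mathbb E[(|W|-\Omega)_+^2]\le\sigma^2e^{-\Omega^2/2}\le\delta\Lambda^2$. ∎

### A.3 Proof of Theorem 4

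Conditions (a)–(c) hold for every $(x,\mu)$, so we may average them over $\mathbb P$. By (b), (7) and the convention that $Z'=Z$ when $S=0$, every bounded $h$ satisfies

$$\tfrac12\|h\|_P^2\le\|h\|_Q^2\le\tfrac32\|h\|_P^2+\tfrac\delta2\|h\|_\infty^2.\tag{12}$$

Rescale $\xi$ and all corrections so that $\Lambda=1$. Note that $dP=2r_0\,dQ\le2\,dQ$.

Let $E=\{r_0<1/4\}$. Then $P(E)\le Q(E)/2$, while (12) gives $Q(E)\le\frac32P(E)+\frac\delta2$. Hence $P(E)\le\delta$.

Applying (a) to the sign of $r_1-r_0h^*$ gives $\int|r_1-r_0h^*|\,dQ\le\delta/2$. It follows that $\int_{E^c}|r_1/r_0-h^*|\,dP\le\delta$, and so

$$\int_{E^c}\big([r_1/r_0]_1-[h^*]_1\big)^2dP\le2\delta.$$

On $\{s\ge1/4\}$, the map $(v,s)\mapsto[v/s]_1$ is $4$-Lipschitz in each argument. With $e^2=\|\hat r_0-r_0\|_Q^2+\|\hat r_1-r_1\|_Q^2$, this gives

$$\int_{E^c}\big(\hat h-[r_1/r_0]_1\big)^2dP\le64e^2.$$

Combining these bounds, $\|\hat h-[h^*]_1\|_P^2\le128e^2+8\delta$. Finally, $\|h^*-[h^*]_1\|_P^2\le\delta$ by (c) and Jensen's inequality. Thus $L(\hat h)=\|\hat h-h^*\|_P^2\le256e^2+18\delta$. ∎

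## B Proofs for Section 3

### B.1 Proof of Theorem 5

For all real $v$ and $\xi$ we have $([v]_\Lambda-\xi)^2\le(v-\xi)^2+(|\xi|-\Lambda)_+^2$. By (c), every correction $h$ therefore satisfies

$$R([h]_\Lambda)\le R(h)+\delta\Lambda^2.\tag{13}$$

The next lemma compares the synthetic loss with the true risk.

**Lemma 10.** *Let $|g|\le\Lambda$ and $|h|\le4\Lambda$, and define*

$$D_g(h)=\tfrac23\,\mathbb E\big[(h(X,\tilde Z)-Y^g)^2-(g(X,\tilde Z)-Y^g)^2\big].$$

*Then*

$$3\big\{R\big(\tfrac23g+\tfrac13h\big)-R(g)\big\}-10\,\delta\Lambda^2\;\le\;D_g(h)\;\le\;R(h)-R(g)+19\,\delta\Lambda^2.$$

*Proof.* Let $\Delta=h-g$, so that $|\Delta|\le5\Lambda$. Let $\gamma=2\,\mathbb E[(g(X,Z)-\xi)\Delta(X,Z)]$. For every $t$,

$$R(g+t\Delta)-R(g)=t\gamma+t^2\|\Delta\|_P^2.$$

By (7) and (8),

$$D_g(h)=\tfrac23\|\Delta\|_Q^2+2\,\mathbb E[g(X,Z)\Delta(X,Z)]-2\Lambda\,\mathbb E[S\,\Delta(X,Z')].$$

By (a), the last two terms sum to within $10\delta\Lambda^2$ of $\gamma$. By (12), the first term lies between $\frac13\|\Delta\|_P^2$ and $\|\Delta\|_P^2+\frac{25}3\delta\Lambda^2$. Comparing with $t=1/3$ and $t=1$ gives the two inequalities. ∎

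Now fix $h\in\mathcal H$, and condition on everything before round $k$. Then $g=g_{k-1}$ is fixed, and the examples in $I_k$ are independent and identically distributed with labels bounded by $4\Lambda$. Truncating the learner's output at $4\Lambda$ cannot increase its loss. Hence

$$\mathbb E[D_g(\hat h_k)]\le D_g(h)+\tfrac23\varepsilon_{n_k}\le R(h)-R(g)+19\delta\Lambda^2+\tfrac23\varepsilon_{n_k}.$$

By (13) and the first inequality of Lemma 10,

$$R(g_k)\le R(g)+\tfrac13\big(D_g(\hat h_k)+10\delta\Lambda^2\big)+\delta\Lambda^2.$$

So $e_k=\mathbb E[R(g_k)]-R(h)$ satisfies $e_k\le\frac23e_{k-1}+\frac29\varepsilon_{n_k}+\frac{32}3\delta\Lambda^2$. Iterating,

$$e_K\le\Big(\frac23\Big)^KR(0)+\frac29\sum_{k=1}^K\Big(\frac23\Big)^{K-k}\varepsilon_{n_k}+32\,\delta\Lambda^2.$$

By (c), $R(0)\le4\Lambda^2$, and by the choice of $K$, $(2/3)^K\le(4/5)^K<5/n$. Since $n_k\ge\frac n{10}(\frac45)^{K-k}$, we have $\varepsilon_{n_k}\le10(\frac54)^{K-k}\bar\varepsilon_n$. The middle term is therefore at most $\frac{20}9\bar\varepsilon_n\sum_{j\ge0}(5/6)^j\le14\bar\varepsilon_n$. Taking the infimum over $h$ completes the proof. ∎

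### B.2 Proof of Corollary 6

In this proof, constants may depend on $d,\tau,\Gamma$. Take $\delta=1/n$, and partition $[0,1]^d$ into $J^d$ equal cubes. Choose $T=C\sqrt{\log n}$ so that $\Pr(|Z|>T)\le n^{-2}$, and put $\rho=(300\log n)^{-1/2}$. Partition $[-T,T]$ into $O(\log n)$ intervals of length at most $\rho/4$.

The features span the functions that, on each product of a cube and an interval, are polynomials in $z$ of degree at most $\lceil\log n\rceil$, and that vanish for $|z|>T$. Thus $D\le CJ^d\log^2n$. Let $\mathcal H$ consist of the members of the span bounded by $4\Lambda$. We show that $\mathcal H$ contains a correction with small regret.

**Approximation in $x$.** Consider two joint laws of an input and a label $|Y|\le1$, at Hellinger distance $H$, with regression functions $r,r'$. Put $\zeta=(r-r')(Y-\frac{r+r'}2)$, and let $s$ be the sum of the means of $(r-r')^2$ under the two laws. The two means of $\zeta$ differ by $s/2$, and the two means of $\zeta^2$ sum to at most $4s$. Cauchy–Schwarz gives $s/2\le H\sqrt{8s}$, so $s\le32H^2$.

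The law of $(\tilde Z,B,\tilde S)$ given $X=x$ is the image of $f_x$ under a Markov kernel that does not depend on $x$. Such kernels contract $H$. So replacing $x$ by the center of its cube changes $r_0$ and $r_1$ by at most $C/J$ in $L^2(Q)$.

By Theorem 4, some correction depending only on $z$ and the cube has regret at most $C\Lambda^2(J^{-2}+1/n)$. The best such correction is $\bar h=f'/f$, where $f$ is the density of $Z$ given the cube. Hence $\bar h$ obeys the same bound.

**Approximation in $z$.** Fix a cube, and condition on it. Suppose that an interval contains a point $z_0$ with $f(z_0)\ge n^{-3}$. With $W=Z-\mu$ and complex $\zeta$,

$$\frac{f(z_0+\zeta)}{f(z_0)}=\mathbb E\big[e^{-\zeta W-\zeta^2/2}\mid Z=z_0\big],\qquad\mathbb E\big[e^{W^2/2}\mid Z=z_0\big]=\frac1{\sqrt{2\pi}f(z_0)}\le n^3.$$

Let $t=1/(30\log n)$, so that $\rho|W|\le tW^2/2+1/20$. By Jensen's inequality, for $|\zeta|\le\rho$,

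$$\Big|\frac{f(z_0+\zeta)}{f(z_0)}-1\Big|\le n^{3t}e^{1/20+\rho^2/2}-1\le\frac14.$$

Thus $\log\{f(z_0+\zeta)/f(z_0)\}$ is holomorphic and bounded by $1/3$ on this disc. By Cauchy's estimates, the Taylor polynomial of $\bar h$ at $z_0$ of degree $\lceil\log n\rceil$ is, on the interval, within $C/n$ of $\bar h$. It is also bounded there by $1/\rho$, which is at most $4\Lambda$ for large $n$.

Let $h$ equal this polynomial on such intervals, and zero elsewhere. Then $h\in\mathcal H$. The remaining set $E$ has probability at most $n^{-2}+2Tn^{-3}$, so

$$\mathbb E[\bar h^2\mathbf 1_E]\le\mathbb E[W^2\mathbf 1_E]\le\sqrt{3\Pr(E)}\le C/n.$$

By orthogonality, $L(h)=L(\bar h)+\|h-\bar h\|_P^2\le C\Lambda^2(J^{-2}+1/n)$. Theorem 5 now gives

$$\mathbb E[L(g_K)]\le C\Lambda^2\big(J^{-2}+J^d\log^2n/n\big).$$

We conclude by taking $J=\lceil(n/\log^2n)^{1/(2+d)}\rceil$. ∎

### B.3 Proof of Proposition 7

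By scaling, take $\sigma=1$. Define $a$ by $e^{5a^2}=16n$, and put $\eta=e^{-2a^2}$. Let $N,y_k,\Pi$ be as in (4) with $a$ in place of $\Omega$, so that (10) holds with $a$.

Let $p$ be the real odd polynomial given on the real line by

$$p(z)=\operatorname{Im}\prod_{k=1}^N(1+iz/y_k)=\sqrt{\Pi(z)}\,\sin\psi(z),\qquad\psi(z)=\sum_{k=1}^N\arctan(z/y_k).$$

For complex $\zeta$, (10) gives $|p(\zeta)|\le\prod_k(1+|\zeta|/y_k)\le2^{N/2}e^{a|\zeta|/2}$.

**The priors.** Let $\tilde p(\mu)=\mathbb E[p(2\mu+i\sqrt2\,W)]$ with $W\sim\mathcal N(0,1)$. This is a real odd polynomial, and for large $n$,

$$|\tilde p(\mu)|\le2^{N/2+1}e^{a^2/4}e^{a|\mu|}\le e^{a^2}\cosh(2a\mu).$$

Therefore

$$\pi_\pm(\mu)=e^{-a^2}\phi(\mu)\big\{e^{-a^2}\cosh(2a\mu)\pm\eta\,\tilde p(\mu)\big\}$$

are probability densities.

Under the reference prior $\mathcal N(0,1)$, the variable $Z$ has the $\mathcal N(0,2)$ density $\phi_2$, and $2\mu\mid Z=z\sim\mathcal N(z,2)$. Hence $\mathbb E[\cosh(2a\mu)\mid z]=e^{a^2}\cosh(az)$. By the mean value property of polynomials, $\mathbb E[\tilde p(\mu)\mid z]=p(z)$. The marginal densities under $\pi_\pm$ are thus

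$$f_\pm=w\,(1\pm\eta s),\qquad w(z)=e^{-a^2}\phi_2(z)\cosh(az),\qquad s(z)=\frac{p(z)}{\cosh(az)}.$$

**The priors are hard to distinguish.** By (10), $p^2\le\cosh(az)$. So $|s|\le1$, $f_\pm\ge w/2$ and $\int s^2w\le e^{-a^2}$. It follows that

$$\operatorname{KL}(f_+\|f_-)\le\int\frac{(f_+-f_-)^2}{f_-}\le8\eta^2e^{-a^2}=\frac1{2n}.$$

By Pinsker's inequality, the two laws of the sample are within total variation distance $1/2$.

**The Bayes rules are far apart.** Tweedie's formula gives $h_+^*-h_-^*=2\eta s'/(1-\eta^2s^2)$. Hence

$$\mathcal D:=\int(h_+^*-h_-^*)^2\,w\ge\frac cn\int_0^1s'(z)^2\cosh(az)\,dz.$$

Write $s=\alpha\sin\psi$ with $\alpha=\sqrt\Pi/\cosh(az)$. On $[0,1]$, (10) gives $e^{-1/2}\le\alpha^2\cosh(az)\le1$. The product formula gives $0\le(\log\Pi)'\le a\tanh(az)$, so $|(\log\alpha)'|\le a$. Therefore

$$s'^2\cosh(az)\ge\tfrac12e^{-1/2}\,\psi'^2\cos^2\psi-a^2.$$

On $[0,1]$ we also have

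$$\psi'\ge\omega:=\sum_{k\le N:\,y_k\ge1}\frac1{2y_k}\ge c\,a\log a.$$

Thus $\int_0^1\psi'^2\cos^2\psi\ge\omega\int_0^{\psi(1)}\cos^2t\,dt\ge\omega(\omega/2-1/4)$. For large $n$, this yields $\mathcal D\ge c\,a^2\log^2a/n\ge c\,\ell(n)/n$.

**Conclusion.** Since $f_\pm\ge w/2$, the regrets of any correction under the two priors sum to at least $\mathcal D/4$. By the total variation bound, the two expected regrets of any estimator sum to at least $\mathcal D/8$. This proves the first claim.

For the second, take any $(\Lambda,1/n)$-labeler and $\mathcal H=\{[h^*_+]_\Lambda,[h^*_-]_\Lambda\}$. For labels and predictions in $[-b,b]$, exponential weighting has regret at most $8b^2\log|\mathcal H|$ [Cesa-Bianchi and Lugosi, 2006, Section 3.3]. Averaging its predictors gives a learner with $\varepsilon_m\le C\Lambda^2/m$. By Theorem 5 and (13), the expected regret is at most $C\Lambda^2/n$ under both priors. Comparing with the first claim completes the proof. ∎

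## C Proofs for Section 4

### C.1 Proof of Theorem 8

Condition on everything that precedes the draw of $Z_i$, including $(X_i,\mu_i)$. Let $R_i$ and $D_i$ denote $R$ and $D_{g_i}$ under this conditional law. Lemma 10 and (13) apply, with $\mathbb P$ a point mass.

The function $v=\frac23g_i+\frac13h_i$ satisfies $[v]_\Lambda=g_i$. Indeed, it equals $g_i$ where $|h_i|\le\Lambda$, and elsewhere it lies beyond the truncation level on the same side as $h_i$. By (13), $R_i(v)\ge R_i(g_i)-\delta\Lambda^2$. The first inequality of Lemma 10 then gives $D_i(h_i)\ge-13\delta\Lambda^2$.

Combining this with the second inequality, for any $h\in\mathcal H$,

$$R_i(g_i)-R_i(h)\le D_i(h_i)-D_i(h)+32\,\delta\Lambda^2.$$

The difference $D_i(h_i)-D_i(h)$ is $2/3$ of the conditional mean of the learner's excess loss over $h$ at step $i$. These excess losses sum to at most $\rho_n$ on every sample path. Summing over $i$ and taking expectations proves the theorem. ∎

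### C.2 Proof of Proposition 9

**Case 1.** If $z\le\Lambda/2$, output $(z-1,1)$ and $(z,-1)$ with probability $z/\Lambda$ each. In all other cases output $(z,0)$.

The function $z^2e^{-z}$ decreases for $z\ge2$, and $\mathbb E[e^Z]\le e^{2M}$. Hence

$$\mathbb E[Z^2\mathbf 1\{Z>\Lambda/2\}]\le\tfrac14\Lambda^2e^{2M-\Lambda/2}\le\tfrac14\delta\Lambda^2.$$

This gives (c), because $\mu\le\Lambda/2$.

By the identity $\mathbb E[\mu h(Z)]=\mathbb E[Zh(Z-1)]$, the error in (a) is at most $2\,\mathbb E[Z\mathbf 1\{Z>\Lambda/2\}]\le\delta\Lambda$. By the same identity, the left side of (b) is at most $(\mu/\Lambda+1/2)\,\mathbb E[h(Z)^2]\le\mathbb E[h(Z)^2]$.

**Case 2.** Draw $U$ from $|u|\,\nu(du)/\Lambda$, which has mass $\mathbb E[V]/\Lambda\le1$, and set $U=0$ with the remaining probability. Output $Z'=z+U$ and $S=-\operatorname{sign}U$.

The Mecke formula [Last and Penrose, 2017, Theorem 4.1] gives

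$$\mathbb E[Jh(Z)]=\int u\,\mathbb E[h(Z+u)]\,\nu(du),\qquad\mathbb E[Vh(Z)^2]=\int|u|\,\mathbb E[h(Z+u)^2]\,\nu(du).$$

Since $\xi=-J$, the first identity gives (a) with no error. By the second, the left side of (b) equals

$$\frac{\mathbb E[Vh(Z)^2]}{\Lambda}\le\mathbb E[h(Z)^2]+\frac{\mathbb E[V\mathbf 1\{V>\Lambda\}]}{\Lambda}\le\mathbb E[h(Z)^2]+\delta.$$

Condition (c) follows from $|\xi|\le V$.

**Case 3.** Let $\Lambda_1,\Lambda_2$ be the sizes of the two labelers, and apply labeler $j$ with probability $\Lambda_j/(\Lambda_1+\Lambda_2)$. Conditions (a) and (b) hold for labeler $j$ conditionally on the other noise component, which can be absorbed into $\mu$. Averaging over $j$ gives (a) and (b) for the sum. Condition (c) follows from Minkowski's inequality. ∎
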